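# A SHARP CUBIC BOUND ON THE PEAKS OF THE MULTIPLIER IN A SINGLY CONSTRAINED QUADRATIC PROGRAM WITH EQUAL WEIGHTS OR EQUAL BOUNDS

Claude

*Autonomous unpublished manuscript*

The linear term of a separable, strictly convex quadratic program with bounded variables and one resource constraint is moved along a line, and the peaks of the resource multiplier are counted. Suppose that any $k$ of the upper bounds add up to at least the resource. If the quadratic weights are all equal, or the upper bounds are all equal, there are $O(k^3)$ peaks regardless of the number of variables, and the exponent is best possible. For Euclidean projection of a ray from a feasible point the sharp order is $k^2$. If both weights and bounds may vary, no bound in $k$ alone exists.

*Key words:* Parametric Programming, Quadratic Knapsack Problem, Projection Arc, Kuhn–Tucker Multiplier, Levels in Arrangements.

## 1. Introduction

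For real $t$, let $x(t)\in\mathbb R^n$ be the solution of

$$\min\quad \tfrac12x'Dx-(a+ts)'x, \tag{1}$$

$$\text{s.t.}\quad \sum_jx_j=c, \tag{2}$$

$$0\le x\le b. \tag{3}$$

Here $D$ is diagonal with positive weights $d_j$, the bounds $b_j$ are positive, and $0<c<\sum_jb_j$. Let $\lambda(t)$ be the multiplier of (2), taken as large as possible when it is not unique.

Helgason, Kennington and Lall [6] use this program to divide the capacity $c$ of an arc among $n$ commodities after a subgradient step. In that setting $D=I$, the step has direction $s$ and length $t$, and $\lambda(t)$ is the price of capacity. The starting point $a$ is feasible in the ordinary subgradient method. It need not be feasible in methods which retain the unprojected iterate, such as dual averaging [9].

We ask how often the price, or the allocation of one commodity, can rise and fall as the step is lengthened. A function has $P$ *peaks* if there are points $t_0<u_1<t_1<\dots<u_P<t_P$ such that its value at each $u_l$ exceeds its values at $t_{l-1}$ and $t_l$. Let $k$ be the least integer such that the $k$ smallest bounds add up to at least $c$. For unit bounds, $k=\lceil c\rceil$. When $k=1$ the upper bounds are redundant, as in the problem of Held, Wolfe and Crowder [5], and $\lambda$ is convex. We prove the following.

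(i) If all weights are equal, or all bounds are equal, then $\lambda$ and each $x_j$ have $O(\min\{nk,k^3\})$ peaks.

(ii) If $D=I$ and $a$ is feasible, they have $O(k^2)$ peaks on $t\ge0$.

(iii) For $k\ge24$ and $n\ge2k$, the multiplier attains both orders with $D=I$ and unit bounds.

(iv) If weights and bounds both vary, $\lambda$ can have $n-2$ peaks with $k=2$.

The closest earlier results concern the limit $D\to0$ with unit bounds. There $\lambda(t)$ becomes the $k$th highest of $n$ lines, which is known to have $O(k)$ peaks; see Clarkson [3] and Katoh and Tokuyama [7]. Statements (i) and (iii) show that independence of $n$ survives the addition of an arbitrary positive diagonal quadratic term, but that the order rises from $k$ to $k^3$.

For fixed $t$, Brucker [2] solves (1)–(3) in linear time. Projections of a line are studied by van den Berg [1] for the weighted one-norm ball, and by Gupta, Mortagy and Pokutta [4], who obtain $O(n)$ breakpoints for the simplex and the cube. Counting breakpoints cannot give a bound free of $n$, since their number can grow with $n$ even when $k=1$.

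## 2. Characterization of peaks

Put $p_j(t)=a_j+ts_j$ and $\phi_j(y)=\max\{\min(y,b_j),0\}$, and define

$$g(t,z)=\sum_j\phi_j\!\left(\frac{p_j(t)-z}{d_j}\right).$$

By the Kuhn–Tucker conditions, as worked out in [6], $\lambda(t)$ is the largest root of $g(t,\cdot)=c$, and

$$x_j(t)=\phi_j(y_j(t)),\qquad y_j(t)=\frac{p_j(t)-\lambda(t)}{d_j}. \tag{4}$$

Thus $\lambda(t)<z$ if and only if $g(t,z)<c$. Changing every $p_j$ by at most $\varepsilon$ changes $\lambda$ by at most $\varepsilon$, so $\lambda$ is continuous. We refer to $t$ as time. Let

$$U(t)=\{j:y_j(t)>b_j\},\qquad F(t)=\{j:0<y_j(t)\le b_j\}.$$

Evaluating $g$ slightly above $\lambda(t)$ gives $\sum_{j\in U(t)}b_j<c$. Hence $|U(t)|\le k-1$ and $F(t)\ne\emptyset$.

**Proposition 1.** *For any affine function $\ell$, the set $\{t:\lambda(t)<\ell(t)\}$ has at most $2k-1$ components.*

**Proof.** The set is $\{t:h(t)<c\}$, where $h(t)=g(t,\ell(t))$. Take $t_1<\dots<t_r$ in distinct components. Then $h$ is not convex on any $[t_l,t_{l+1}]$.

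Each term of $h$ is monotone and has at most one concave corner, at the time when it reaches or leaves its upper bound. So at least $r-1$ terms have such a corner in $(t_1,t_r)$. The increasing ones are at their upper bounds at $t_r$, and the decreasing ones are at their upper bounds at $t_1$. Since $h<c$ at both times, there are at most $k-1$ of each kind. ∎

Taking $\ell=p_j$ and $\ell=p_j-d_jb_j$ shows that finitely many times divide the axis into open intervals, called *pieces*, on which $U$ and $F$ are constant. On a piece, (2) gives

$$\lambda'=\frac{\sum_{j\in F}s_j/d_j}{\sum_{j\in F}1/d_j}. \tag{5}$$

Moreover, each index enters $U$ at most $2k-1$ times and leaves it at most $2k-1$ times.

**Proposition 2.** *If $t<t'$ and $U(t)=U(t')$, then $\lambda$ lies on or below its chord over $[t,t']$.*

**Proof.** Write $U$ for the common set, and let

$$H(\tau,z)=\sum_{j\in U}b_j+\sum_{j\notin U}\max\left\{\frac{p_j(\tau)-z}{d_j},0\right\}.$$

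This function is jointly convex and equals $c$ at both ends of the chord, so $H\le c$ on the chord. It is strictly decreasing in $z$ wherever it exceeds $\sum_{j\in U}b_j$, which is less than $c$. Therefore $g\le H<c$ above the chord. ∎

A *crest* is a time at which the left slope of $\lambda$ is nonnegative and the right slope is negative. An index $j$ is *attached* to a crest $\tau$ if $\tau$ is a boundary point of $\{t:j\in U(t)\}$. In that case $y_j(\tau)=b_j$. An index is attached to at most $4k-2$ crests.

**Proposition 3.** *If at most $M$ indices are attached to crests in the interior of an interval, then $\lambda$ has at most $(4k-2)M$ peaks on that interval. In particular, $\lambda$ always has fewer than $4nk$ peaks. Furthermore, at any crest $\tau$, the indices with $0\le y_i(\tau)\le b_i$ include one with $s_i\le0$ and one with $s_i\ge0$.*

**Proof.** For each peak, the last maximizer of $\lambda$ on $[t_{l-1},t_l]$ is a crest in the interior of that interval. The multiplier is not convex near a crest. By Proposition 2, $U$ is not constant there, so some index is attached. The last assertion follows from (5), applied on the two adjacent pieces, and continuity. ∎

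Bounds for $\lambda$ carry over to the allocations. Subtracting $s_j$ from all entries of $s$ leaves $x(t)$ unchanged and makes $x_j$ a fixed nonincreasing function of the new multiplier. Consequently, *if the multiplier has at most $P$ peaks for every direction $s$, then each $x_j$ has at most $P+1$.*

## 3. Upper bounds

Put $\gamma=c/k$. We shall use two counting facts repeatedly: at most $k-1$ bounds are smaller than $\gamma$, and a feasible vector has at most $2k$ entries of size $\gamma/2$ or more.

**Proposition 4.** *If $D=I$ and $a$ satisfies (2) and (3), then $\lambda$ has fewer than $20k^2$ peaks on $t\ge0$.*

**Proof.** Consider the indices attached to positive crests. At most $k-1$ have $b_j<\gamma$, and at most $2k$ have $a_j\ge\gamma/2$. Let $R$ contain the rest. If $R\neq\emptyset$, choose $j\in R$ with least $s_j$, and a crest $\tau>0$ to which it is attached. For every $i\in R$,

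$$y_i(\tau)=b_j+a_i-a_j+\tau(s_i-s_j)\ge\gamma/2 .$$

Thus $x_i(\tau)\ge\gamma/2$, and $|R|\le2k$. Now apply Proposition 3. ∎

**Proposition 5.** *Let $\kappa=\max_jd_j/\min_jd_j$. For all $a$, $s$ and $b$, the multiplier has fewer than $100\kappa k^3$ peaks.*

**Proof.** Let $J$ contain the attached indices with $b_j\ge\gamma$ and $s_j\ge0$. For each $j\in J$ choose a crest $\tau_j$ to which it is attached. Set $\delta=\frac12\gamma\min_jd_j$, and partially order $J$ by

$$j\prec j'\iff \tau_j<\tau_{j'}\ \text{ and }\ \lambda(\tau_{j'})>\lambda(\tau_j)+\delta .$$

*Antichains.* Let $\tau$ be the latest of the times $\tau_j$ in an antichain. Every member $j$ has $\lambda(\tau)\le\lambda(\tau_j)+\delta$. By (4), $y_j(\tau)\ge b_j-\delta/d_j\ge\gamma/2$. Hence the antichain has at most $2k$ members.

*Chains.* Let $\sigma_1<\dots<\sigma_r$ be the times of a chain. At each $\sigma_l$, use Proposition 3 to select an index $i$ with $s_i\le0$ and $0\le y_i(\sigma_l)\le b_i$. For every selected index, $y_i$ falls by more than $\gamma/(2\kappa)$ from each time of the chain to the next.

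If $i$ is selected $\nu_i$ times, then $x_i\ge(\nu_i-1)\gamma/(2\kappa)$ at its first selection, and therefore also at $\sigma_1$. Summing gives $\sum_i(\nu_i-1)\le2\kappa k$.

We next count the distinct selected indices. At most $k-1$ have $b_i<\gamma$. Fewer than $1+2\kappa$ are selected at positions $l<1+2\kappa$. Each of the others has $x_i(\sigma_1)\ge\gamma$, so there are at most $k$ of them. Altogether

$$r\le2\kappa k+2k+2\kappa\le6\kappa k .$$

A finite partial order whose longest chain has $r$ elements is a union of $r$ antichains [8]. Thus $|J|\le12\kappa k^2$. The same argument with time reversed, selecting indices with $s_i\ge0$, bounds the attached indices with $b_j\ge\gamma$ and $s_j\le0$. Fewer than $25\kappa k^2$ indices are therefore attached, and Proposition 3 applies. ∎

When the bounds are equal, the factor $\kappa$ can be removed. The proof follows the changes in $|U|$ from one descent of $\lambda$ to the next.

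**Proposition 6.** *If all $b_j$ are equal, then for all $D$, $a$ and $s$ the multiplier has fewer than $32k^3$ peaks.*

**Proof.** Rescaling $x$, $c$ and $D$ in (4), we may take $b_j=1$, so that $c\le k$. Split a compact interval containing the peaks at a minimizer $t^*$ of $\lambda$. No peak is lost, and the two sides are interchanged by reversing time. It suffices to show that the number $P$ of peaks on the right side is less than $16k^3$. We may assume $P\ge3$.

Let $N=\{j:s_j<0\}$, $\rho_j=s_j/d_j$ and $Y(t)=\sum_{j\in N}x_j(t)$. The function $Y$ is nonincreasing. Indeed, let $t<t'$. If $\lambda(t')\ge\lambda(t)$, no variable in $N$ is larger at $t'$ than at $t$. Otherwise no variable outside $N$ is smaller.

Between each two consecutive peaks choose a *sample time* $v$, inside a piece of negative slope, with $\lambda(v)$ below both peak values. By (5),

$$\sum_{j\in F(v)}\rho_j<0. \tag{6}$$

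Consecutive sample times $v<v'$ form a *step*, and there are $P-2$ steps. Call a step *regular* if both $N\cap U$ and $\lfloor2Y\rfloor$ agree at its two ends. On the right side $N\cap U(t)\subseteq U(t^*)$, by (4). Hence the number of irregular steps is at most

$$(k-1)(4k-2)+2k\le4k^2. \tag{7}$$

We need one comparison. Suppose that $w<v'$ are sample times with $\lambda(w)\le\lambda(v')$ and $N\cap U(w)=N\cap U(v')$. Then

$$x_j(w)\ge x_j(v')-\rho_j(v'-w)\quad\text{for all }j\in F(v'). \tag{8}$$

By (4), this holds with $y_j(w)$ on the left. If $j\notin N$, the right side is at most $1$. If $j\in N$, then $j\notin U(w)$, so $x_j(w)\ge y_j(w)$. In either case (8) follows.

We claim that every regular step $(v,v')$ satisfies

$$|U(v')|-|U(v)|\ge1-|U(v)\cap F(v')|. \tag{9}$$

*Case* 1: $\lambda(v)\le\lambda(v')$. Summing (8) with $w=v$ and using (6), we obtain

$$c-|U(v)\setminus F(v')|\ \ge\sum_{j\in F(v')}x_j(v)\ >\sum_{j\in F(v')}x_j(v')=c-|U(v')| .$$

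Since cardinalities are integers, this gives (9).

*Case* 2: $\lambda(v)>\lambda(v')$. Regularity and (4) give $U(v)\subseteq U(v')$. The peak between $v$ and $v'$ lies above the chord, so Proposition 2 shows that the inclusion is strict. This gives (9).

Let $K$ be the union of the sets $U(v)\cap F(v')$ over all regular steps. We show that $|K|\le6k^2$. Give each regular step the label

$$|N\cap U(v)|+\lfloor2Y(v)\rfloor\in\{0,\dots,3k-1\}.$$

Fix a label. Among the initial times of its steps, let $w$ have the least value of $\lambda$. Take any step $(v,v')$ with this label and any $j\in U(v)\cap F(v')$. Regularity gives $j\notin N$. As $y_j(v')<y_j(v)$, it follows that $\lambda(w)\le\lambda(v)<\lambda(v')$.

If $w\ge v$, then $x_j(w)=1$ by (4).

If $w<v$, then $N\cap U(w)\supseteq N\cap U(v')$ and $Y(w)\ge Y(v')$. Equality of the labels forces $N\cap U(w)=N\cap U(v')$ and $Y(w)-Y(v')<\frac12$. No variable in $N$ is smaller at $w$ than at $v'$. Therefore (6) and (8) give

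$$\rho_j(v'-w)<\sum_{i\in N\cap F(v')}|\rho_i|(v'-w)\le Y(w)-Y(v')<\tfrac12 .$$

Hence $y_j(w)\ge y_j(v)-\rho_j(v-w)>\frac12$.

In both situations $x_j(w)>\frac12$. Each label thus contributes at most $2k$ indices, and $|K|\le6k^2$.

An index of $K$ leaves $U$ at most $2k-1$ times, and over an irregular step the change in $|U|$ is at least $1-k$. Summing over all steps and using (7) and (9),

$$k-1\ge(P-2)-6k^2(2k-1)-4k^3 .$$

Thus $P<16k^3$. ∎

Propositions 3–6 establish (i) and (ii).

## 4. Worst case examples

We first work at a scale so small that each variable meets at most one of its bounds. Take finitely many affine functions $e_j(t)$, called *lines*. Each is declared *low*, *middle* or *high*, and is assigned, respectively,

$$\beta_j=0,\ \tfrac12,\ 1\qquad\text{and}\qquad\psi_j(y)=\max(y,0),\ \ y,\ \ \min(y,0).$$

If there is a middle line, the equation

$$E(t,z):=\sum_j\psi_j(e_j(t)-z)=0$$

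has a unique root $z=\mu(t)$. This root lies between the least and greatest $e_j(t)$, and it moves by at most $\varepsilon$ when every line does.

A low line is *active* when above $\mu$, a high line when below $\mu$, and a middle line always. When no low or high line meets $\mu$, the derivative $\mu'$ is the mean slope of the active lines.

For a unit bound,

$$\phi_j(\beta_j+y)=\beta_j+\psi_j(y)\qquad(|y|\le\tfrac12). \tag{10}$$

So, as long as all $|e_j(t)|\le\frac15$, the root $\mu$ is the multiplier for $D=I$, unit bounds, $p_j=\beta_j+e_j$ and $c=\sum_j\beta_j$.

The next construction sends a zigzag repeatedly through a thin bundle of lines. That device is used to produce large sections of zonotopes in Eppstein's example and in [10]. Here the bundle mixes low and high lines so that the multiplier repeatedly reverses direction inside it.

**Proposition 7.** *For each $m\ge1$ there are two families, A and B, each consisting of $3m$ low lines, $3m$ high lines and two middle lines $e_0\equiv0$ and $e_1$, such that all $|e_j|\le\frac15$ on $[0,1]$ and $\mu$ has $m^2$ peaks there. In addition:*

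*(A) At $t=0$ the low lines are nonnegative, the high lines are nonpositive, and $\sum_je_j(0)=0$.*

*(B) The slope of $e_1$ is negative, and all low and high lines have positive slopes.*

**Proof.** We work on $[0,4m]$. Rescaling time and multiplying all lines by a small positive constant then gives the stated normalization.

*Step* 1. *A staircase.* Let $\zeta(0)=0$, and let $\zeta$ have slope $0$ on the intervals $[4i+1,4i+3]$, $0\le i<m$, and slope $2$ elsewhere. On the $i$th flat, $\zeta=4i+2$. We first arrange that $\mu=\zeta$.

Begin with $e_0$, a line $e_1$ still to be chosen, and a *bundle* of $2m$ low and $2m$ high copies of the line $t$. The bundle contributes $2m(t-z)$ to $E$. In this step we count it as $2m$ lines that are always active.

Draw one further line through each corner of $\zeta$. At time $4i+1$ it is high, and is to be active before that time. At time $4i+3$ it is low, and is to be active before that time in family A and after it in family B. These prescriptions determine, for each corner, the number $f\ge2$ of active lines on the adjacent rising segment. Give the line at that corner slope $2f$, except that the low lines of family A receive slope $-2f$. Since $\zeta$ has slopes $0$ and $2$, each corner line crosses $\zeta$ only at its own corner and lies on the prescribed sides.

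The derivative of $E(t,\zeta(t))$ is

$$(\text{sum of active slopes})-(\text{number of active lines})\,\zeta'(t).$$

Both terms fall by $2f$ at time $4i+1$, and both rise by $2f$ at time $4i+3$. Thus $E(t,\zeta(t))$ is affine, and we choose $e_1$ to make it vanish. Now $\mu=\zeta$. On each flat, the slopes of the active lines outside the bundle add up to $-2m$.

*Step* 2. *Spreading the bundle.* Replace the bundle by the lines $(1-r\eta)t$ for $r=1,\dots,4m$. Line $r$ is low if $r\equiv0,1\pmod4$ and high otherwise.

Take $\eta>0$ small. On each interval $[4i+\frac32,4i+\frac52]$, the same corner lines are then active as before, and $\mu(t)/t$ passes from above $1$ to below $1-4m\eta$. Hence there are successive times at which $\mu$ lies strictly between bundle lines $r$ and $r+1$, for $r=1,3,\dots,4m-1$.

At such a time the active bundle lines are the low ones numbered at most $r$ and the high ones numbered above $r$. There are $2m+1$ of them if $r\equiv1\pmod 4$, and $2m-1$ if $r\equiv3\pmod 4$. The sum of all active slopes is therefore alternately $1+O(m^2\eta)$ and $-1+O(m^2\eta)$. For small $\eta$ this gives $m$ peaks on each of the $m$ intervals.

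*Step* 3. *The additional properties.* In family A, all corner lines are active at $t=0$, the bundle lines vanish there, and $\mu(0)=0$. This gives the required signs and $\sum_je_j(0)=E(0,0)=0$. In family B, all corner and bundle lines have positive slopes. The sum $-2m$ found in Step 1 then forces $e_1$ to have negative slope. ∎

**Proposition 8.** *Let $k\ge4$, $n\ge2k$ and $m=\lfloor(k-1)/3\rfloor$. There is an instance with $D=I$, unit bounds, $c=k$ and feasible $a$ in which, on $t\ge0$, the multiplier has $m^2$ peaks and one allocation has $m^2-1$.*

**Proof.** Use family A and (10). Its $6m+2$ variables have total $3m+1$, their starting point is feasible, and $x_0=\frac12-\mu$. Choose $L$ with $|\mu(t)|\le Lt$ on $[0,1]$. Add $k-3m-1$ variables with $p_j=1+Lt$, which stay at $1$. At most $2k$ variables have now been used. Give the remaining ones $p_j=-Lt$, so that they stay at $0$. ∎

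When the starting point may be infeasible, many copies of family B can use the same capacity in turn.

**Proposition 9.** *Let $k\ge24$, $n\ge2k$, $m=\lfloor k/12\rfloor$ and $G=\min\{m,\lfloor n/(24m)\rfloor\}$. There is an instance with $D=I$, unit bounds and $c=k$ whose multiplier has*

$$Gm^2=\Omega(\min\{nk,k^3\})$$

*peaks. If one bound is allowed to equal $2G$, the corresponding allocation can have $Gm^2-1$ peaks.*

**Proof.** For small $\theta\in(0,\frac12)$ and $h=1,\dots,G$, put

$$\omega_h(t)=2-\theta^{-h}(1-t),\qquad W_h=[1-2\theta^h,\,1-\theta^h].$$

The intervals $W_h$ are disjoint and occur in increasing order, and $\omega_h$ maps $W_h$ onto $[0,1]$. Introduce the following variables.

(a) One variable $x_0$ has $p_0=2G+\frac12$ and bound $2G$.

(b) For each $i=1,\dots,G$ and each line $e_j$ of family B other than $e_0$, a variable with unit bound has $p=2i+\beta_j+e_j(\omega_i(t))$. These variables form *copy* $i$.

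(c) For each $i<G$, three variables with unit bounds have an affine $p$ that is negative on $W_1,\dots,W_i$ and exceeds $2G+2$ on $W_{i+1},\dots,W_G$.

For $t\in W_h$ we evaluate $g(t,z)$ at $z=2h+\mu$, where $\mu=\mu(\omega_h(t))\in[-\frac15,\frac15]$. The contribution of copy $i$ is as follows.

*Case* 1: $i<h$. Here $1\le\omega_i\le2$, so $e_j(\omega_i)\le\frac35$ and $p\le2h-\frac25<z$. The copy contributes $0$.

*Case* 2: $i=h$. The omitted line $e_0$ contributes $-\mu$ to the equation $E=0$. By (10), the copy contributes $3m+\frac12+\mu$.

*Case* 3: $i>h$. Here $\omega_i\le2-1/\theta<0$. The low and high lines have positive slopes, so their variables vanish when $\theta$ is small. The line $e_1$ has negative slope, so $e_1(\omega_i)\ge-\frac15$ and its variable equals $1$. The copy contributes $1$.

Variable $x_0$ contributes $2(G-h)+\frac12-\mu$, which is strictly between its bounds. Group (c) contributes $3(h-1)$. The total is

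$$\left(3m+\tfrac12+\mu\right)+(G-h)+\left(2(G-h)+\tfrac12-\mu\right)+3(h-1)=3m+3G-2 .$$

This does not depend on $h$ or $t$. With it as the capacity, the unique multiplier on $W_h$ is $2h+\mu(\omega_h(t))$. Hence $\lambda$ has $Gm^2$ peaks. Since $x_0=2G+\frac12-\lambda$ on every $W_h$, this allocation has $Gm^2-1$ peaks.

To make every bound equal to $1$, replace $x_0$ by $2G$ variables with unit bounds and constants $p_0,p_0-1,\dots,p_0-2G+1$. This leaves $g$ unchanged.

Either version uses at most $(6m+6)G\le n/2$ variables. Add $k-(3m+3G-2)\le n/2$ variables with unit bounds and $p=2G+2$, and raise the capacity to $k$. Complete the list to $n$ variables with unit bounds and $p=0$. The multiplier on the intervals $W_h$ is unchanged. ∎

Propositions 8 and 9 establish (iii). The last example establishes (iv). It also shows that, for $k=2$, the linear dependence on $\kappa$ in Proposition 5 cannot be improved.

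**Proposition 10.** *For each $n\ge3$ there is an instance with $k=2$ and $\kappa=4n$ whose multiplier has $n-2$ peaks.*

**Proof.** Let $\kappa=4n$ and $c=2$. Variable $0$ has $d_0=\kappa$, $b_0=2$ and $p_0(t)=\kappa-t$. For $j=1,\dots,n-1$, put $T_j=1-\kappa^{-j}$ and

$$d_j=1,\qquad b_j=1+\frac{4j+T_j}{\kappa},\qquad p_j(t)=4j+3-\kappa^j(1-t).$$

These bounds lie in $(1,2)$, so $k=2$. We have $p_j(T_j)=4j+2$, while $p_i(T_j)<4j$ for $i\notin\{0,j\}$.

For $t$ near $T_j$, the value $z=4j+T_j-t$ therefore gives $x_j=b_j$, $x_0=2-b_j\in(0,1)$, and zero for every other variable. It is thus the unique multiplier. So $\lambda(T_j)=4j$ and $\lambda'(T_j)=-1$, and there is a peak between each two consecutive times $T_j$. ∎

Table 1 collects the results. Each upper bound holds for every allocation $x_j$ after adding one. The first three rows are sharp up to constant factors. The joint dependence on $\kappa$ and $k$ in the last row remains open.

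**Table 1.** Largest number of peaks of the multiplier. The first three lower bounds assume $k\ge24$ and $n\ge2k$.

| Assumptions | Upper bound | Lower bound |
|---|---|---|
| $D=I$, $a$ feasible, $t\ge0$ | $20k^2$ | $\lfloor(k-1)/3\rfloor^2$ |
| Equal weights | $\min\{4nk,\,100k^3\}$ | $\Omega(\min\{nk,k^3\})$ |
| Equal bounds | $\min\{4nk,\,32k^3\}$ | $\Omega(\min\{nk,k^3\})$ |
| Arbitrary weights and bounds | $\min\{4nk,\,100\kappa k^3\}$ | $n-2$ for $k=2$, $\kappa=4n$ |

## References

[1] E. van den Berg, "A hybrid quasi-Newton projected-gradient method with application to Lasso and basis-pursuit denoise", arXiv:1611.05483.

[2] P. Brucker, "An $O(n)$ algorithm for quadratic knapsack problems", *Operations Research Letters* 3 (1984) 163–166.

[3] K.L. Clarkson, "A bound on local minima of arrangements that implies the upper bound theorem", *Discrete & Computational Geometry* 10 (1993) 427–433.

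[4] S. Gupta, H. Mortagy and S. Pokutta, "A unifying perspective on descent directions for constrained minimization and switching criteria", arXiv:2006.08426.

[5] M. Held, P. Wolfe and H. Crowder, "Validation of subgradient optimization", *Mathematical Programming* 6 (1974) 62–88.

[6] R. Helgason, J. Kennington and H. Lall, "A polynomially bounded algorithm for a singly constrained quadratic program", *Mathematical Programming* 18 (1980) 338–343.

[7] N. Katoh and T. Tokuyama, "Notes on computing peaks in $k$-levels and parametric spanning trees", arXiv:cs/0103024.

[8] L. Mirsky, "A dual of Dilworth's decomposition theorem", *American Mathematical Monthly* 78 (1971) 876–877.

[9] Yu. Nesterov, "Primal-dual subgradient methods for convex problems", *Mathematical Programming* 120 (2009) 221–259.

[10] T. Rörig, N. Witte and G.M. Ziegler, "Zonotopes with large 2D-cuts", arXiv:0710.3116.
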